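\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Aut}{\mathfrak{A}}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\elm}{OWL~EL$^-$}
\newcommand{\elim}{OWL~ELI$^-$}

\title{Rewritable or Not: Deciding Which \elim{} Ontologies Compile into Non-Recursive SHACL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Which Ontologies Compile into Non-Recursive SHACL}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
SHACL shapes are often validated on data that comes with an OWL ontology. Oudshoorn, Gorczyca and Arndt showed that the ontology can be compiled into non-recursive shapes, provided that it is an acyclic \elm{} TBox and that counting is confined to simple roles.

We determine exactly when such a compilation exists, in the same logical model of SHACL. Our ontology language \elim{} has no existential restrictions on the right-hand side, but admits cyclic axioms, inverse roles, nominals, and all role inclusions whose role languages are regular. Every non-recursive shapes graph has a non-recursive rewriting if and only if the TBox is \emph{thin}: each inferred concept assertion follows from a tree with a bounded number of labels and leaves. No restriction on counting is needed. Given automata for the role languages, thinness is decidable in doubly exponential time, and the rewritings are computable. The problem is \textsc{PSpace}-complete for TBoxes without inverse roles, nominals and role inclusions. As a consequence, it is also decidable whether an atomic query over a $\bot$-free Horn-$\mathcal{ALCHI}$ ontology can be rewritten into a union of conjunctive two-way regular path queries.
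\end{abstract}

\section{Introduction}

SHACL is the W3C language for constraints on RDF graphs. When a graph is accompanied by an OWL ontology, the constraints should also see the facts that the ontology implies. Oudshoorn, Gorczyca and Arndt~\cite{source} achieve this without a reasoner. They rewrite the shapes, independently of the data, so that an ordinary validator gives the right answer. The output has to be non-recursive, since the SHACL recommendation leaves recursion undefined. For this reason their theorem is restricted to acyclic TBoxes.

Acyclicity is not the real boundary. Suppose that a component is affected by a fault whenever it depends on an affected component:
\[
\exists\mathit{dependsOn}.\mathit{Affected}\isa\mathit{Affected}.
\]
This axiom is cyclic, yet it suffices to replace $\mathit{Affected}$ in the shapes by $\exists\mathit{dependsOn}^*.\mathit{Affected}$. Now let faults spread only from exposed components:
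\[
\exists\mathit{dependsOn}.(\mathit{Exposed}\sqcap\mathit{Affected})\isa\mathit{Affected}.
\]
A SHACL path cannot inspect the nodes that it passes, so the same idea fails. It is less clear whether negation, counting, or comparisons of paths could help. Further axioms may also make the offending test redundant, so the answer cannot be read off the axioms one at a time.

Rewritings of SHACL constraints were studied by Savkovi\'c et al.~\cite{savkovic}, Ahmetaj et al.~\cite{ahmetaj} and Oudshoorn et al.~\cite{core}. These works handle existential restrictions, but allow recursion in the output. Closest to our question is the work of Carral, Gruson and Mani\`ere~\cite{carral}. They give a stratification condition that suffices for rewriting Horn-$\mathcal{ALCHI}$ atomic queries into unions of conjunctive two-way regular path queries (UC2RPQs). Other sufficient conditions are due to L\"ohnert et al.~\cite{loehnert} and, for paths with nested tests, to Arpasi et al.~\cite{arpasi}. Exact and decidable criteria are known for rewriting into first-order logic~\cite{blw} and, for $\mathcal{EL}$, into linear Datalog~\cite{ls}. We are not aware of such a criterion for non-recursive SHACL or for UC2RPQs.

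In this paper we provide one. We extend the language of~\cite{source} with cyclic axioms, inverse roles and regular role inclusions, and we keep its ban on existential restrictions on the right-hand side. Our first contribution is a condition, thinness, that holds precisely for those TBoxes of this language under which all shapes graphs can be rewritten (Theorem~\ref{thm:main}). Our second contribution is a decision procedure for this condition (Theorem~\ref{thm:decide}). It also decides UC2RPQ-rewritability for the $\bot$-free queries of~\cite{carral} (Corollary~\ref{cor:gql}). Finally, we show that each of the two kinds of existential restriction discussed in~\cite{source} can rule out a rewriting (Proposition~\ref{prop:exist}).

Several ideas come from earlier work. Substitution into shapes and the treatment of targets follow~\cite{source}. Describing rewritability through tree-shaped data follows~\cite{blw,ls}. The necessity proof uses the strategy of homomorphism preservation theorems~\cite{rossman}: it builds two saturated structures that a given formula cannot tell apart. Indistinguishable graphs were used for SHACL by Bogaerts et al.~\cite{bogaerts}. The decision procedure uses two-way tree automata~\cite{cgkv,vardi} and a pumping pattern modelled on the ambiguity criterion of Weber and Seidl~\cite{ws}.

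\section{Preliminaries}

We use the logical model of SHACL from~\cite{source}, which builds on~\cite{corman}. All results refer to this model.

\paragraph{Data Graphs.}
We fix disjoint infinite sets of concept names (including $\top$), role names and individuals. A \emph{role} is a role name $p$ or its inverse $p^-$, with $(p^-)^-=p$. A \emph{data graph} $\A$ is a finite set of atoms $A(c)$ and $p(c,c')$. Its nodes are the individuals occurring in it, and $p^-(c',c)$ is another way of writing the edge $p(c,c')$. A \emph{walk} along edges $r_1(v_0,v_1),\dots,r_k(v_{k-1},v_k)$ \emph{spells} the word $w=r_1\cdots r_k$. We put $w^-=r_k^-\cdots r_1^-$. Individuals named in the TBox or in the shapes under consideration are assumed to be nodes, if necessary through an atom $\top(c)$.

\paragraph{Non-recursive SHACL.}
Path expressions and shape expressions are given by
\begin{align*}
E&::=r\mid E\cup E\mid E\cdot E\mid E^*,\\
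\varphi&::=c\mid s\mid A\mid\neg\varphi\mid\varphi\sqcap\varphi\mid{\geq_i}E.\varphi\mid E=E'\mid E\neq E',
\end{align*}
where $s$ is a shape name and $i\geq1$. Let $E(v)$ be the set of end nodes of walks from $v$ that spell a word of $E$. A node $v$ validates ${\geq_i}E.\varphi$ if at least $i$ nodes of $E(v)$ validate $\varphi$. It validates $E=E'$ if $E(v)=E'(v)$, and $E\neq E'$ if these sets are \emph{disjoint}. The expression $c$ holds at $c$ only, $\top$ holds everywhere, and the other concept names and the connectives have their usual meaning. We use $\sqcup$ for disjunction and $\exists E$ for ${\geq_1}E$. An expression is \emph{positive} if it is built from individuals and concept names with $\sqcap$, $\sqcup$ and $\exists E$.

A \emph{shapes graph} $(\C,\G)$ has a finite set $\C$ of constraints $s\gets\varphi$, at most one for each $s$ and \emph{without cyclic dependencies}. Shape names are thus abbreviations. The finite set $\G$ consists of targets $s(X)$, where $X$ has the form $c$, $A$ or $\exists r.\top$. A data graph validates $(\C,\G)$ if, for each $s(X)\in\G$, all nodes validating $X$ validate $s$.

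\section{Ontology Language \elim}

An \elim{} TBox $\T$ is a finite set of role inclusions $r_1\circ\dots\circ r_k\isa r$, with $k\geq1$, and concept inclusions $C\isa B$, where $B$ is a concept name and
\[
C::=\top\mid A\mid c\mid C\sqcap C\mid\exists r.C.
\]
All roles may be inverse roles. In particular, $\mathit{ran}(p)$ is written $\exists p^-.\top$. As in the materialisation of~\cite{source}, $\bot$ is treated like any other concept name. We write $O$ for the set of individuals in $\T$.

\paragraph{Regularity.}
Let $L_r$ be the set of words obtained from $r$ by repeatedly replacing the right-hand side of a role inclusion by its left-hand side. Each inclusion may also be used in its inverted form $r_k^-\circ\dots\circ r_1^-\isa r^-$. As part of the definition of \elim, we require that \emph{every $L_r$ is regular and is given by a nondeterministic finite automaton}. These automata count towards the size of $\T$. They can be computed for the regular role hierarchies of $\mathcal{SROIQ}$~\cite{sroiq}. This covers the axioms $p'\isa p$ and $p'\circ p\isa p$ of \elm{} whenever the dependencies between distinct role names are acyclic.

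\paragraph{Materialisation.}
We need a slight generalisation of data graphs. A \emph{graph} has finitely many nodes and role edges, and each node carries a set of \emph{labels}. A label is a concept name other than $\top$, or an element of $O$. A data graph is viewed as a graph in which each label $c\in O$ is carried by the node $c$ alone. In an arbitrary graph, any number of nodes may carry it.

The \emph{materialisation} $G_\T$ is the least extension of $G$ by labels and edges that satisfies $\T$, where the concept $c$ holds at the nodes labelled $c$. Thus $r(u,v)\in G_\T$ iff some walk from $u$ to $v$ in $G$ spells a word of $L_r$. A \emph{homomorphism} $G\to G'$ preserves labels and edges, and is then also a homomorphism $G_\T\to G'_\T$. Symbols outside $\T$ play no part in inferences, and we ignore them unless stated otherwise.

\paragraph{Rule Form.}
The inferred labels can be computed on the edges of $G$ itself, using unary predicates and two kinds of rule. A \emph{local rule} $X\to F$ derives $F(v)$ if all predicates in the set $X$ hold at $v$. An \emph{edge rule} $\exists r.F'\to F$ derives $F(v)$ from an edge $r(v,v')$ and $F'(v')$.

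Take a predicate $F_C$ for $\top$ and for each subconcept $C$ of $\T$, identifying $F_C$ with $C$ if $C$ is a label. Take the rules $\emptyset\to F_\top$ and $\{F_C,F_{C'}\}\to F_{C\sqcap C'}$, and the rule $\{F_C\}\to F_B$ for each $C\isa B\in\T$. For each subconcept $D=\exists r.C$ and each state $q$ of the automaton for $L_r$, add a predicate $F_{D,q}$ and the rules
\begin{itemize}
\item $\{F_C\}\to F_{D,q}$ if $q$ is final, and $\{F_{D,q}\}\to F_D$ if $q$ is initial;
\item $\exists r'.F_{D,q'}\to F_{D,q}$ for each transition $(q,r',q')$.
\end{itemize}
A \emph{derivation} in $G$ is a list of distinct facts, each of which is a label of $G$ or follows by a rule from earlier facts. By the description of the edges of $G_\T$ above, $B(v)\in G_\T$ iff $B(v)$ occurs in a derivation. Throughout, $n$ is the number of predicates. It is polynomial in the size of $\T$.

\section{Combining SHACL and Cyclic Ontologies}

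We first fix what is to be computed.

\begin{definition}
A shapes graph $(\C',\G')$ is a \emph{rewriting} of $(\C,\G)$ under $\T$ if, for every data graph $\A$,
\[
\A_\T\text{ validates }(\C,\G)\quad\text{iff}\quad\A\text{ validates }(\C',\G').
\]
An expression $\varphi$ \emph{defines} a concept name $B$ if, in every data graph $\A$, the nodes validating $\varphi$ are the nodes $a$ with $B(a)\in\A_\T$.
\end{definition}

A \emph{tree} is a rooted graph in which every other node is joined to its parent by one edge, of either direction, and which has no further edges. A path expression can traverse any number of nodes of a tree, as long as they neither branch nor carry a label. We therefore count the remaining nodes.

\begin{definition}
A node of a tree is \emph{plain} if it has no label and exactly one child, and \emph{special} otherwise. The \emph{rank} of a tree is the largest number of special nodes on a branch.

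A \emph{witness} for $B(a)$ in a graph $G$ is a tree $t$ with root $x$ such that $B(x)\in t_\T$, together with a homomorphism $t\to G$ sending $x$ to $a$. The name $B$ is \emph{thin} if there is a $k$ such that, for every data graph $\A$, every $B(a)\in\A_\T$ has a witness in $\A$ of rank at most $k$. A TBox is thin if all its concept names are.
\end{definition}

Our main results are the following.

\begin{theorem}\label{thm:main}
For an \elim{} TBox $\T$, the following are equivalent.
\begin{enumerate}
\item Every non-recursive shapes graph has a non-recursive rewriting under $\T$.
\item Every concept name of $\T$ is defined by a positive shape expression.
\item $\T$ is thin.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:decide}
Given an \elim{} TBox $\T$ with its role automata, thinness of a concept name, and hence of $\T$, is decidable in \textsc{2ExpTime}. If $\T$ is thin, a rewriting of any shapes graph can be computed. For TBoxes without inverse roles (including ranges), nominals and role inclusions, thinness is \textsc{PSpace}-complete.
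\end{theorem}

\begin{example}\label{ex:thin}
The TBox $\T_1=\{\exists q.(A\sqcap B)\isa B\}$ is not thin. Take a $q$-path $a_0,\dots,a_k$ with $A$ at $a_1,\dots,a_k$ and $B$ at $a_k$. Every witness for $B(a_0)$ contains a copy of this labelled path, so its rank is at least $k$. This resembles the loss of expressive power when tests are removed from propositional dynamic logic~\cite{bp}.

The TBox $\T_2=\{\exists p.A\sqcap\exists q.\top\isa A\}$ is not thin either, since a witness has to branch at every inner node of a $p$-path. However, $\T_3=\T_2\cup\{\exists q.\exists q^-.A\isa A\}$ is thin, and $A$ is defined by
\[
\exists\bigl((q\cdot q^-\cdot p)\cup(q\cdot q^-)\bigr)^*.A.
\]
Indeed, each application of an axiom corresponds to one iteration of this path. Conversely, along a walk spelling $qq^-p$, the two axioms carry $A$ from the end to the start, even if $qq^-$ does not return to the node that it left.
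\end{example}

\section{Rewriting Techniques}\label{sec:rewriting}

We show how to obtain witnesses, describe them by a grammar, and translate the grammar into shapes.

\paragraph{Obtaining Witnesses.}
Let $Z$ be a set of nodes of a graph $G$. We call $G$ a \emph{$Z$-skeleton} if it has a family of non-empty walks, called \emph{threads}, such that
\begin{itemize}
\item every edge lies on a thread;
\item every thread has its ends in $Z$ and its inner nodes outside $Z$;
\item every node outside $Z$ is unlabelled and occurs exactly once in the family.
\end{itemize}
A \emph{trail} is a sequence over $Z$ in which no node occurs more than $n$ times, and any two consecutive entries are equal or are the ends of a thread. A trail has at most $n|Z|$ entries.

\begin{lemma}\label{lem:skeleton}
Let $G$ be a $Z$-skeleton whose trails have at most $\ell$ entries. Every $B(a)\in G_\T$ with $a\in Z$ has a witness of rank at most $2\ell$ that maps all its special nodes into $Z$.
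\end{lemma}

\begin{proof}
Fix a derivation containing $B(a)$. For each of its facts $F(z)$ with $z\in Z$, in order, we build a tree that derives $F$ at its root and maps to $G$ with the root going to $z$. For $y\in Z$, let $t_y$ be obtained by merging the roots of the trees of all earlier facts at $y$ with one node carrying the labels of $y$.

If $F(z)$ is a label or comes from a local rule, take $t_z$ and put $z'=z$. Otherwise it is derived through an edge at one end of a thread. Let $z'$ be the other end, possibly $z$ itself. Join the root of $t_z$ to the root of a disjoint copy of $t_{z'}$ by a fresh path that spells the thread, starting with that edge. Earlier facts at inner nodes of the thread depend only on each other and on earlier facts at its ends. They can thus be derived on the fresh path, and $F$ follows at the root.

All inner nodes of fresh paths are plain, so special nodes map into $Z$. Let $\delta(F(z))$ be one more than the largest value of $\delta$ on earlier facts at $z$ or $z'$, or $1$ if there are none. Merging roots and adding a path each raise the rank by at most one. Hence the tree for $F(z)$ has rank at most $2\delta(F(z))$. Following the maxima backwards gives $\delta(F(z))$ distinct facts whose nodes form a trail, so $\delta(F(z))\leq\ell$. \qed
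\end{proof}

Every graph is a skeleton over the set of all its nodes. Hence every inferred concept assertion has a witness.

\paragraph{A Grammar for Witnesses.}
With inverse roles, a derivation may enter and leave a subtree several times. We record these visits as in the translation of two-way into one-way automata~\cite{cgkv,vardi}. A \emph{task} is a set of local rules over our predicates whose heads are distinct and whose bodies form a chain under inclusion. There are at most $N=(2^n+1)^n$ tasks. A tree \emph{solves} a task $\tau$ if, for every $X\to F$ in $\tau$, asserting $X$ at the root makes $F$ derivable there. The task $\tau_B=\{\emptyset\to B\}$ asks for $B$ at the root.

Consider a set $\lambda$ of labels, roles $r_1,\dots,r_l$ with $0\leq l\leq n$, and tasks $\tau,\tau_1,\dots,\tau_l$. Form the tree with a root $x$ labelled $\lambda$ and edges $r_i(x,y_i)$ to unlabelled leaves $y_i$. We call
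\[
\tau\Rightarrow(\lambda;(r_1,\tau_1),\dots,(r_l,\tau_l))
\]
a \emph{production} if this tree solves $\tau$ when the rules of $\tau_i$ may additionally be used at $y_i$. This can be checked in polynomial time. A tree is \emph{generated from $\tau$} if, for some such production, its root is labelled $\lambda$ and has exactly $l$ subtrees, attached by the $r_i$ and generated from the $\tau_i$.

\begin{lemma}\label{lem:grammar}
Every tree generated from $\tau$ solves $\tau$. Every tree that solves $\tau$ can be pruned to a tree generated from $\tau$ without making a plain node special.
\end{lemma}

\begin{proof}
Both claims are shown by induction on the tree. For the first, replace each use of a rule of $\tau_i$ at $y_i$ by a derivation in the corresponding subtree.

For the second, let $X_1\subseteq X_2\subseteq\cdots$ be the bodies in $\tau$. Assert $X_1$ at the root and list all derivable facts, then assert $X_2$ and continue, and so on, never repeating a fact. Keep the children from which a fact at the root is derived. There are at most $n$. If the root has children but none is kept, keep an arbitrary one.

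For a kept child $y$, consider each listed fact $F(y)$ that is not derived through the edge to the root. Put $Y\to F$ into $\tau_y$, where $Y$ consists of the predicates listed earlier at $y$. Then $\tau_y$ is a task. The subtree at $y$ solves it, because the rest of the tree affects this subtree only through facts at $y$.

The labels of the root and the kept children, with their roles and tasks, form a production for $\tau$. Indeed, once $X_i$ is asserted, all facts listed at these nodes in the first $i$ phases can be derived in their original order. Now apply the induction hypothesis to the kept children. No inner node becomes a leaf, so plain nodes stay plain. \qed
\end{proof}

A generated tree of rank $k$ has at most $(n+1)^k$ special nodes. Thus thinness can equivalently be defined by bounding the \emph{total number} of special nodes in a witness. We use both forms.

\paragraph{From the Grammar to Shapes.}
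A production is \emph{plain} if it has the form $\tau\Rightarrow(\emptyset;(r,\sigma))$. Read these productions as the transitions $(\tau,r,\sigma)$ of a word automaton. Let $E_{\tau\sigma}$ be a path expression for the non-empty words leading from $\tau$ to $\sigma$. Write $\langle\tau,\sigma\rangle\varphi$ for the disjunction of $\exists E_{\tau\sigma}.\varphi$, if there is such a word, and of $\varphi$, if $\tau=\sigma$. An empty disjunction is $\neg\top$. We take the constraints $s^0_\tau\gets\neg\top$ and
\[
s^{k+1}_\tau\gets\bigsqcup\ \langle\tau,\sigma\rangle\Bigl(\bigsqcap\lambda\ \sqcap\ \bigsqcap_{i=1}^{l}\exists r_i.s^k_{\tau_i}\Bigr).
\]
The disjunction ranges over all productions $\sigma\Rightarrow(\lambda;(r_1,\tau_1),\dots,(r_l,\tau_l))$ that are not plain.

\begin{lemma}\label{lem:define}
If $B$ is thin with rank bound $k$, then $s^k_{\tau_B}$ defines $B$ and is equivalent to a positive expression.
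\end{lemma}

\begin{proof}
A tree has rank at most $k+1$ iff it consists of a possibly empty path of plain nodes, followed by a special node whose subtrees have rank at most $k$. By induction on $k$, a node $a$ therefore validates $s^k_\tau$ iff some tree of rank at most $k$ generated from $\tau$ maps to the data graph with its root going to $a$. By Lemma~\ref{lem:grammar}, for $\tau=\tau_B$ this says that $B(a)$ has a witness of rank at most $k$. Unfolding the shape names and removing unsatisfiable disjuncts of all subexpressions leaves a positive expression. \qed
\end{proof}

\begin{lemma}\label{lem:subst}
If every concept name $B$ of $\T$ that occurs in $(\C,\G)$ is defined by an expression $\varphi_B$, then $(\C,\G)$ has a rewriting.
\end{lemma}

\begin{proof}
Obtain $\varphi^\T$ from $\varphi$ by simultaneously replacing each such $B$ by $\varphi_B$ and each role $r$ by a path expression for $L_r$.\footnote{All of $L_r$ is needed. For $\T=\{p'\circ p\isa p,\ p\isa q\}$, the expression $L^+(\T,q)$ of~\cite{source} omits the word $p'p\in L_q$.} Each replacement denotes in $\A$ the same set or relation as the replaced symbol does in $\A_\T$, and the two graphs have the same nodes. Replace each $s\gets\varphi$ by $s\gets\varphi^\T$. By induction, $\varphi^\T$ then holds at the same nodes of $\A$ as $\varphi$ did in $\A_\T$. This includes counting, which counts end nodes and not walks.

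Finally, replace each target $s(X)$ by $s_X(\top)$, with a fresh bridge shape $s_X\gets\neg X^\T\sqcup s$. \qed
\end{proof}

If the concept inclusions are acyclic, the expressions $\varphi_B=B\sqcup\bigsqcup_{C\isa B\in\T}C^\T$ can be formed along the dependency order, and they define the concept names. This recovers the theorem of~\cite{source}, without its restriction on counting.

\section{Limits of Rewriting}\label{sec:limits}

We now show that a rewriting forces thinness. Fix a concept name $B$ of $\T$ and a fresh concept name $M$. Suppose that the shapes graph with the constraint $s\gets\neg B$ and the target $s(M)$ has a rewriting. Let $\psi$ be the disjunction of $X\sqcap\neg s'$ over the targets $s'(X)$ of the rewriting, with all shape names unfolded. For every data graph $G$,
\begin{equation}\label{eq:psi}
\text{some node of $G$ validates $\psi$}\quad\text{iff}\quad M(x),B(x)\in G_\T\text{ for some }x.
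\end{equation}
Let $m\geq1$ bound the numbers in $\psi$. Let $d$ be its \emph{depth}, that is, the nesting depth of ${\geq_i}E$, where $E=E'$ and $E\neq E'$ have depth one. In this section, $O$ also contains the individuals of $\psi$, and $M$ counts as a label.

Let $B(a)\in\A_\T$. We must find a witness whose rank is bounded independently of $\A$. We may assume that $\A$ uses only the concept and role names of $\T$, except that $a$ alone is labelled $M$. By adding isolated nodes, we may also assume that $\A$ contains $O$ and some node outside $O$.

We shall build data graphs $G_0,G_1,\dots$ that all map to $\A$. For large $j$, the graph $G_j$ satisfies~\eqref{eq:psi}'s right-hand side. We show that $\psi$ cannot distinguish it from $G_{2d+3}$, where Lemma~\ref{lem:skeleton} gives witnesses of bounded rank.

\paragraph{Classes of Walks.}
Choose a congruence of finite index on words over the roles of $\T$ and their inverses, with two properties. Each path expression of $\psi$ accepts a union of classes, and the empty word and each single role form singleton classes. The intersection of the relevant syntactic congruences will do.

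Let $\rho(v,x)$ be the set of classes of the words spelled by walks from $v$ to $x$. It determines whether $x\in E(v)$, for each $E$ in $\psi$. If every walk from $v$ to $x$ meets a set $Y$, then
\begin{equation}\label{eq:sep}
\rho(v,x)=\bigcup_{z\in Y}\rho(v,z)\cdot\rho(z,x).
\end{equation}

\paragraph{The Graphs $G_j$.}
Every node that we create lies over a node of $\A$, and this map $h$ will be a homomorphism. To \emph{saturate} a pair $(z,z')$, take each class of a non-empty walk from $h(z)$ to $h(z')$ in $\A$, and add a thread from $z$ to $z'$ that copies one fixed such walk. Inner nodes of threads are always fresh and unlabelled. There are three kinds of component.
\begin{itemize}
\item The \emph{base} consists of $O$, labelled as in $\A$, with all pairs in $O\times O$ saturated.
\item A \emph{cell} over a node $b\notin O$ has a fresh node $u$, its \emph{anchor}, with $h(u)=b$ and the labels of $b$. The pairs $(u,u)$, $(u,c)$ and $(c,u)$, for $c\in O$, are saturated.
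\item A \emph{link} of \emph{type} $(b,W,b')$ joins an anchor over $b$ to another anchor over $b'$ by one thread for each word in $W$. Here $W$ is a finite, possibly empty set of non-empty words spelled by walks from $b$ to $b'$ in $\A$. Each thread copies a fixed such walk.
\end{itemize}
The \emph{value} of a link type is the set $\rho(u,u')$ in the graph consisting of the base, two cells with anchors $u,u'$, and a link of this type from $u$ to $u'$. There are finitely many values. Choose a finite set $\W$ of link types that realises, for all $b,b'\notin O$, every value of a type $(b,W,b')$. Close $\W$ under the reversal $(b,W,b')\mapsto(b',\{w^-\mid w\in W\},b)$.

The graph $G_j$ consists of the base and a tree of cells joined by links. The top anchor has \emph{level} $j$ and lies over a fixed node outside $O$. Consider an anchor of level $i$ over $b$. For every $i'<i$ and every $(b,W,b')\in\W$, it has $m+1$ children of level $i'$ over $b'$, each attached by a link of this type. Thus $G_j$ is a finite data graph, and $h\colon G_j\to\A$ is a homomorphism.

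For a set $U$ of anchors that is connected in this tree, let $G_j[U]$ consist of the base, the cells of $U$, and the links between them.

\begin{lemma}\label{lem:rho}
The following hold in $G_j$.
\begin{enumerate}
\item For an anchor $u$ and $c\in O$, the set $\rho(u,c)$ equals $\rho(h(u),c)$ in $\A$.
\item Between nodes of $G_j[U]$, the sets $\rho$ are the same in $G_j[U]$ as in $G_j$.
\item For distinct anchors $u,y$, the set $\rho(u,y)$ is the value of a type $(h(u),W,h(y))$ in $\W$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), one inclusion is given by $h$ and the other by saturation.

For (2), cut a walk at its visits to $U\cup O$. A piece that is not inside $G_j[U]$ has both ends in $U\cup O$. If both ends are anchors, they coincide, since $U$ is a connected subset of a tree. So the pair of ends is saturated. As $h$ maps the piece to a walk in $\A$, the piece can be replaced by a thread of the same class inside $G_j[U]$.

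For (3), let $W$ contain, for each class in $\rho(u,y)$, the word of one walk of that class from $u$ to $y$. The value of $(h(u),W,h(y))$ contains $\rho(u,y)$. The graph defining this value maps homomorphically to $G_j$, with its anchors going to $u$ and $y$, which gives the other inclusion. By its choice, $\W$ contains a type with the same ends and value. \qed
\end{proof}

By (2), if $u'$ is a child of $u$, then $\rho(u,u')$ is the value of the type of their link.

\paragraph{Blocks.}
Let $1\leq\theta\leq j$. Take an anchor $u$ of level at least $\theta$ and a child $y$ of $u$. Let $U=\{u,y\}$ if $y$ also has level at least $\theta$. Otherwise let $U$ consist of $u$, $y$ and all descendants of $y$. We call $G_j[U]$ a \emph{$\theta$-block}. Its \emph{ports} are its one or two anchors of level at least $\theta$.

Every node lies in a $\theta$-block. Every node outside a given block is separated from it by $O$ together with a single port. A \emph{matching} between two $\theta$-blocks, possibly in different graphs $G_j$ and $G_{j'}$, is an isomorphism that fixes the base, maps cells onto cells over the same node of $\A$ and anchors to anchors, and maps ports onto ports. The construction gives the following copying property.
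\begin{quote}
$(\dagger)$ Let $y$ be a port of a $\theta$-block $J$, and let $y'$ be an anchor over $h(y)$ of level greater than $\theta$. Then $y'$ has $m+1$ children, each of which forms with $y'$ a $\theta$-block that is the image of $J$ under a matching with $y\mapsto y'$.
\end{quote}
If $J$ has one port, use the same link type and child level as in $J$. The part below an anchor depends only on its level and its image under $h$. If $J$ has two ports, use children of level $\theta$ and the type of the link of $J$ as read from $y$. This type is available because $\W$ is closed under reversal.

\begin{lemma}\label{lem:blocks}
Let $\iota\colon K\to K'$ be a matching between $\theta$-blocks, where $\theta\geq2e+1$. Then every node $v$ of $K$ agrees with $v'=\iota(v)$ on all subexpressions of $\psi$ of depth at most $e$.
\end{lemma}

\begin{proof}
We use induction on $e$. Matchings preserve labels, and Boolean connectives are immediate. So let $e\geq1$ and $\eta=\theta-2\geq2(e-1)+1$.

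\smallskip\noindent
\emph{Claim.} For every node $x$ outside $K$, there are $m$ nodes $x'$ outside $K'$ such that $\rho(v,x)=\rho(v',x')$ and some matching of $\eta$-blocks sends $x$ to $x'$.

\smallskip
Let $u$ be a port of $K$ such that $\{u\}\cup O$ separates $x$ from $K$, and let $u'=\iota(u)$. At most one child of $u'$ belongs to $K'$. Choose an $\eta$-block $J$ containing $x$, and let $y$ be the port of $J$ closest to $u$ in the tree of anchors.

If $y=u$, apply $(\dagger)$ to $J$ and $u'$. This gives $m$ matchings $\kappa$ that use different children outside $K'$. The node $x$ lies neither in the base nor in the cell of $u$. Hence the nodes $x'=\kappa(x)$ are distinct and lie outside $K'$.

If $y\neq u$, then $u$ lies outside $J$, and $\{y\}\cup O$ separates it from $x$. By Lemma~\ref{lem:rho}(3), $u'$ has $m$ children $y'$ outside $K'$, of level $\theta-1$ and over $h(y)$, with $\rho(u',y')=\rho(u,y)$. Apply $(\dagger)$ to $J$ and each $y'$ to get a matching $\kappa$. Again the nodes $x'=\kappa(x)$ are distinct and lie outside $K'$. Moreover, $\{y'\}\cup O$ separates $u'$ from $x'$.

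In both cases, Lemma~\ref{lem:rho}(2) gives $\rho(z,x)=\rho(\kappa(z),x')$ for $z\in\{y\}\cup O$. It follows that $\rho(u,x)=\rho(u',x')$. This is immediate in the first case. In the second, use~\eqref{eq:sep} with $Y=\{y\}\cup O$ and Lemma~\ref{lem:rho}(1). Next, $\{u'\}\cup O$ separates $x'$ from $K'$, and $\rho(v,z)=\rho(v',\iota(z))$ for $z\in\{u\}\cup O$ by Lemma~\ref{lem:rho}(2). So~\eqref{eq:sep} with $Y=\{u\}\cup O$ yields $\rho(v,x)=\rho(v',x')$. This proves the claim, which also applies to $\iota^{-1}$.

\smallskip
For $x$ in $K$, Lemma~\ref{lem:rho}(2) gives $\rho(v,x)=\rho(v',\iota(x))$. With the claim, the same sets therefore occur as $\rho(v,\cdot)$ and as $\rho(v',\cdot)$. Hence $v$ and $v'$ agree on $E=E'$ and on $E\neq E'$.

Consider ${\geq_i}E.\varphi$, where $i\leq m$ and $\varphi$ has depth less than $e$. By the induction hypothesis, $\iota$ is a bijection between the nodes counted inside $K$ and those counted inside $K'$. If no node outside the blocks is counted, the totals are equal. Otherwise, the claim and the induction hypothesis, used in both directions, show that both totals are at least $m$. \qed
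\end{proof}

\begin{lemma}\label{lem:necessary}
If~\eqref{eq:psi} holds for all data graphs over the concept and role names of $\T$ and $M$, then $B$ is thin.
\end{lemma}

\begin{proof}
Take any witness $g\colon t\to\A$ for $B(a)$, and let $j\geq2d+3$ exceed the height of $t$. We lift $g$ to $G_j$ from the root downwards. A node $x$ with $g(x)\in O$ goes to $g(x)$. Any other node $x$, at distance $i$ from the root, goes to an anchor of level $j-1-i$ over $g(x)$, chosen as follows.
\begin{itemize}
\item If $x$ is the root or its parent goes to $O$, take a child of the top anchor.
\item If its parent goes to an anchor $u$ and is joined to $x$ by $r$, take a child of $u$ whose link has the value of $(h(u),\{r\},g(x))$. Since $\{r\}$ is a class, there is an $r$-edge from $u$ to this child.
\end{itemize}
Edges with an end in $O$ are present by saturation. So the lift is a homomorphism, and $G_j$ has a node labelled $M$ at which $B$ is inferred.

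By~\eqref{eq:psi}, some node of $G_j$ validates $\psi$. It lies in a $(2d+1)$-block. The graph $G_{2d+3}$ has anchors of level $2d+2$ over every node outside $O$, so it contains a matching block by $(\dagger)$. By Lemma~\ref{lem:blocks}, some node of $G_{2d+3}$ validates $\psi$. By~\eqref{eq:psi}, $B$ is inferred at a node $x$ of $G_{2d+3}$ labelled $M$. Hence $h(x)=a$.

The graph $G_{2d+3}$ is a $Z$-skeleton, where $Z$ consists of $O$ and the anchors, and $x\in Z$. A trail within a tree of anchors of height $i$ has fewer than $(n+1)^{i+1}$ entries. This follows by induction, since the at most $n$ occurrences of the root cut it into at most $n+1$ trails within subtrees. Cutting an arbitrary trail at $O$ in the same way shows that it has fewer than
\[
\ell=(n|O|+1)(n+1)^{2d+4}
\]
entries. Lemma~\ref{lem:skeleton} gives a witness for $B(x)$ of rank at most $2\ell$. Composing with $h$ and dropping labels foreign to $\T$ gives a witness for $B(a)$. The bound does not depend on $\A$. \qed
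\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Lemma~\ref{lem:define} shows that (3) implies (2). Lemma~\ref{lem:subst} shows that (2) implies (1). Lemma~\ref{lem:necessary}, applied to each concept name, shows that (1) implies (3). \qed

\section{Deciding Rewritability}

Thinness asks for a bound on the \emph{best} witness of each fact. We turn this into a bound on the number of nodes that are each indispensable, which can be tested by pumping.

\paragraph{Supports.}
Let $B(a)\in\A_\T$. A set $Z\supseteq O\cup\{a\}$ of nodes is a \emph{support} if some witness for $B(a)$ maps all its special nodes into $Z$. By Lemma~\ref{lem:grammar}, this witness can be taken to be generated from $\tau_B$. An element $z\in Z\setminus(O\cup\{a\})$ is \emph{essential} if $Z\setminus\{z\}$ is not a support.

\begin{lemma}\label{lem:support}
Suppose that, in every data graph, every inferred fact $B(a)$ has a witness with at most $k$ special nodes. Then no support has more than $2k$ essential elements.
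\end{lemma}

\begin{proof}
Let $Z$ be a support in $\A$, with witness $t$. Start from the nodes of $Z$ with their labels and add $t$, identifying each node that maps into $Z$ with its image. The other nodes of $t$ are plain and differ from the root. The result $P$ is therefore a data graph and a $Z$-skeleton. We have $t\to P\to\A$, where the second map fixes $Z$.

Since $B(a)\in P_\T$, there is a witness $t'\to P$ with at most $k$ special nodes. Call a thread of $P$ \emph{hit} if one of its inner nodes is the image of a special node. Let $Z'\subseteq Z$ consist of $O\cup\{a\}$, the ends of the hit threads, and those images of special nodes that lie in $Z$. It has at most $2k$ elements outside $O\cup\{a\}$.

Let $Y$ be the subgraph of $P$ formed by the labelled nodes of $Z'$ and the hit threads. Add $t'$ to $Y$, identifying each node that maps into $Y$ with its image, and call the result $P'$. The remaining nodes of $t'$ are plain and differ from the root, so they lie on paths with both ends in $Y$. These ends are in $Z'$, because all neighbours in $P$ of an inner node of a hit thread belong to $Y$. An edge of $t'$ between two identified nodes lies on a hit thread or joins nodes of $Z'$.

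Thus $P'$ is a $Z'$-skeleton with $t'\to P'\to P\to\A$, and the last two maps fix $Z'$. By Lemma~\ref{lem:skeleton}, $Z'$ is a support in $\A$. Supersets of supports are supports, so $Z'$ contains every essential element of $Z$. \qed
\end{proof}

Call a tree \emph{admissible} if it is generated from $\tau_B$ and no node carries two labels from $O$. It yields a data graph $\hat t$ by merging, for each $c\in O$, all nodes labelled $c$ into the node $c$, which is isolated if there are none. Supports in $\hat t$ always refer to the fact $B$ at the image of the root.

\begin{lemma}\label{lem:trees}
The name $B$ is thin iff the number of essential elements of supports in $\hat t$ is bounded, over all admissible $t$. If this number is at most $k$, then witnesses of rank $N(k+|O|+1)$ suffice.
\end{lemma}

\begin{proof}
One direction is Lemma~\ref{lem:support}. For the other, let $B(a)\in\A_\T$. By Lemmas~\ref{lem:skeleton} and~\ref{lem:grammar}, it has a generated witness $t$. This tree is admissible, and its homomorphism factors through $\hat t$. It thus suffices to find a witness of the stated rank in $\hat t$.

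An inclusion-minimal support $Z$ in $\hat t$ has at most $k+|O|+1$ elements. Take a smallest generated witness that maps its special nodes into $Z$. No two nodes on a branch have both the same task and the same image, since the lower subtree could then replace the upper one. So the rank is at most $N|Z|$. \qed
\end{proof}

\paragraph{Pumping.}
Let $\Aut^+$ and $\Aut^-$ be nondeterministic top-down automata on finite trees with at most $n$ children per node, in which nodes may be \emph{marked}. A marked node of a tree accepted by $\Aut^+$ is \emph{critical} if removing its mark gives a tree accepted by $\Aut^-$. A \emph{context} is a tree with one hole. We write $q\xrightarrow{D}q'$ if there is a run on the context $D$ with $q$ at the root and $q'$ at the hole.

\begin{lemma}\label{lem:pump}
The number of critical nodes is unbounded iff there are contexts $C,D$, a context $D'$ obtained from $D$ by removing one mark, a tree $T$, a state $p$ of $\Aut^+$, and states $q,q'$ of $\Aut^-$ such that
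\begin{enumerate}
\item $C$ leads from an initial state to $p$ in $\Aut^+$, and from an initial state to $q$ in $\Aut^-$;
\item $p\xrightarrow{D}p$, \ $q\xrightarrow{D}q$, \ $q\xrightarrow{D'}q'$, \ and $q'\xrightarrow{D}q'$;
\item $T$ is accepted from $p$ and from $q'$.
\end{enumerate}
If the number is bounded, a bound can be computed from the automata.
\end{lemma}

\begin{proof}
Given this pattern, the tree $CD^kT$ has at least $k$ critical nodes.

Conversely, by Ramsey's theorem, compute $R$ such that every colouring of the pairs from $\{1,\dots,R\}$ by triples of states has a monochromatic set of size five. We show that a tree with at least $(n+1)^R$ critical nodes yields the pattern.

Descend from the root, always into a subtree with the most critical nodes. If the current subtree has $\gamma\geq n+1$ of them, the next has at least $(\gamma-1)/n\geq\gamma/(n+1)$. We thus find nodes $v_1,\dots,v_{R+1}$ down a branch and critical nodes $z_1,\dots,z_R$, with $z_i$ in the subtree of $v_i$ but not in that of $v_{i+1}$.

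Fix an accepting run $\pi$ of $\Aut^+$, and accepting runs $\pi_i$ of $\Aut^-$ on the tree with $z_i$ unmarked. Colour $i<j$ by $(\pi(v_i),\pi_j(v_i),\pi_i(v_j))$. Let $i_1<\dots<i_5$ be monochromatic, with colour $(p,q,q')$. Cut the tree at $v_{i_2}$ and $v_{i_4}$ into $C$, $D$ and $T$, and obtain $D'$ by unmarking $z_{i_3}$. The run $\pi$ gives all conditions on $p$. The run $\pi_{i_3}$ gives the conditions on $C$, $D'$ and $T$ in $\Aut^-$. Finally, $\pi_{i_5}$ gives $q\xrightarrow{D}q$, and $\pi_{i_1}$ gives $q'\xrightarrow{D}q'$. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:decide}: General Case.}
We use the following standard fact~\cite{cgkv,vardi}. From a two-way alternating automaton on finite trees of bounded degree, one can construct, in exponential time, nondeterministic tree automata for its language and for the complement.

Encode an admissible tree $t$ by writing at each node its labels and the role that joins it to its parent. Marks are allowed on non-root nodes without a label from $O$. Together with the root and $O$, the marked nodes form a set $Z$ of nodes of $\hat t$.

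A two-way alternating automaton checks that $Z$ is a support. It starts at the root with the task $\tau_B$. With task $\tau$, it guesses a production for $\tau$, which must be plain unless the current node represents an element of $Z$. It then branches universally, to check each label in $\lambda$ and to follow some $r_i$-edge with task $\tau_i$, for each $i$. Before each such check or move, if it is at a node labelled $c\in O$, it may walk to any other node labelled $c$. Its finite accepting runs describe exactly the generated witnesses in $\hat t$ whose special nodes map into $Z$. The automaton has size exponential in $\T$.

We obtain automata of doubly exponential size: $\Aut^+$ for ``$t$ is admissible and $Z$ is a support'', and $\Aut^-$ for ``$t$ is admissible and $Z$ is not a support''. Critical nodes are precisely essential elements. For fixed $p,q,q'$, each of the three conditions of Lemma~\ref{lem:pump} is a non-emptiness test for a product of at most four copies of the automata. A constant amount of extra state handles the hole and the removed mark. The pattern can thus be detected in time polynomial in the automata.

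By Lemma~\ref{lem:trees}, this decides thinness in \textsc{2ExpTime}. In the positive case, Lemmas~\ref{lem:pump} and~\ref{lem:trees} supply a rank bound, and Lemmas~\ref{lem:define} and~\ref{lem:subst} supply the rewriting. \qed

\paragraph{Proof of Theorem~\ref{thm:decide}: Membership in \textsc{PSpace}.}
Let $\T$ have no inverse roles, nominals or role inclusions. Inferences at a node then depend only on what is reachable along forward edges. We can therefore prune witnesses so that all edges point away from the root. This does not increase the number of special nodes, because each new leaf replaces at least one old leaf.

The \emph{type} of such a tree is the set of subconcepts of $\T$ that hold at its root after materialisation. For a set $X$ of subconcepts, let $t_X$ be the tree described by their conjunction. It has polynomial size. If $X$ is the type of a tree $t$, it is also the type of $t_X$, since $t_X$ satisfies $X$ and maps to $t_\T$.

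A \emph{comb} is a directed path $v_1,\dots,v_l$ with a \emph{tooth} $t_{X_i}$ rooted at each $v_i$. The type at $v_i$ is computable in polynomial time from the type of its tooth, the next role, and the type at $v_{i+1}$. A tooth is \emph{needed} if $B(v_1)$ is inferred, but is lost when the tooth and the labels at its root are deleted. We claim that $B$ fails to be thin iff combs can have arbitrarily many needed teeth.

For each needed tooth, a witness for $B(v_1)$ has a labelled node mapped to the root of that tooth, or a leaf mapped to another of its nodes. This gives one direction. Conversely, suppose that all witnesses of some fact have rank greater than $k$. Take one that is minimal under deleting labels and subtrees, and a branch with more than $k$ special nodes. At each of these, except possibly the leaf, the labels and side subtrees form a non-empty part whose deletion loses $B$. Replacing each part by a tree $t_X$ of the same type gives a comb with at least $k$ needed teeth.

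View combs as words, in which a mark says that the tooth is present. Automata whose states are types recognise the words in which $B(v_1)$ is inferred, and those in which it is not. Apply Lemma~\ref{lem:pump} with one child per node. States and letters have polynomial size, so the pattern can be guessed letter by letter in polynomial space. \qed

\paragraph{Proof of Theorem~\ref{thm:decide}: Hardness.}
We reduce from universality of nondeterministic word automata, which is \textsc{PSpace}-complete~\cite{ms}. Let the automaton have alphabet $\Gamma$ and initial state $q_0$. Use its letters and a symbol $\#$ as role names, and its states and a symbol $A$ as concept names. The TBox consists of
\begin{align*}
\exists p.A&\isa A\quad(p\in\Gamma),&\exists p.q'&\isa q\quad((q,p,q')\text{ a transition}),\\
\exists\#.(A\sqcap q_0)&\isa A,&\exists\#.A&\isa q\quad(q\text{ final}).
\end{align*}

Suppose that a word $w$ is rejected. Take a path spelling $(\#w)^k\#$, with the label $A$ at its end and the label $q_0$ after each $\#$-edge. Then $A$ is inferred at its start. If one label $q_0$ is deleted, it cannot be inferred again, and $A$ no longer passes the preceding $\#$-edge. Every witness therefore has at least $k+1$ labelled nodes, and $A$ is not thin.

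Suppose that every word is accepted. Let $\alpha_q$ be a positive expression saying that some $\Gamma$-path takes the automaton from $q$ to a state asserted at the end of the path. A fact $q(x)$ is inferred iff $x$ validates $\alpha_q$, or a word accepted from $q$ followed by $\#$ leads from $x$ to an inferred $A$. By Theorem~\ref{thm:main}, it thus suffices to define $A$ positively. We claim that $\beta\sqcup\gamma$ does so, where
\[
\beta=\exists\Gamma^*.A,\qquad
\gamma=\exists\bigl((\Gamma\cup\#)^*\cdot\#\bigr).\bigl(\beta\sqcap(\alpha_{q_0}\sqcup\exists(\Gamma^*\cdot\#).\beta)\bigr).
\]

Clearly $A$ is inferred wherever $\beta$ holds. By universality, $q_0$ is inferred wherever a $\Gamma^*\#$-path leads to an inferred $A$. So both $A$ and $q_0$ are inferred at the end of the path in $\gamma$. Going backwards along this path, $q_0$ is inferred after each $\#$-edge, and $A$ is inferred at every node.

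For the converse, use induction on derivations. The only non-trivial step derives $A(x)$ from $\#(x,y)$, $A(y)$ and $q_0(y)$. By induction, $y$ validates both $\beta\sqcup\gamma$ and $\alpha_{q_0}\sqcup\exists(\Gamma^*\cdot\#).(\beta\sqcup\gamma)$. If either holds by way of $\gamma$, then $x$ validates $\gamma$, because $\gamma$ passes to predecessors. Otherwise $y$ validates the inner expression of $\gamma$, and again $x$ validates $\gamma$. \qed

\section{Discussion: Existential Restrictions}

Existential restrictions on the right-hand side affect queries and shapes differently. We consider queries first.

\paragraph{Atomic Queries.}
Carral et al.\ show that every atomic query $B(a)$ over a Horn-$\mathcal{ALCHI}$ ontology without $\bot$ can be effectively turned into an equivalent query whose axioms have the forms $A_1\sqcap\dots\sqcap A_l\isa A$, $\top\isa A$ and $\exists r.A'\isa A$ \cite[Theorem~1]{carral}. These are \elim{} axioms. As in their work, a UC2RPQ is a finite disjunction of existentially quantified conjunctions of atoms $A(x)$ and $E(x,y)$. Terms may be individuals, and the regular expressions $E$ are over roles only.

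\begin{corollary}\label{cor:gql}
It is decidable whether an atomic query over a Horn-$\mathcal{ALCHI}$ ontology without $\bot$ is equivalent to a UC2RPQ. If it is, such a UC2RPQ can be computed.
\end{corollary}

\begin{proof}
Let $B(a)$ over $\T$ be the normalised query. By Theorem~\ref{thm:decide} and its proof, it suffices to show that it is equivalent to a UC2RPQ iff $B$ is thin. If $B$ is thin, evaluate the positive expression of Lemma~\ref{lem:define} at $a$ and move the disjunctions outwards.

Conversely, take an equivalent UC2RPQ with at most $k$ terms per disjunct, and a match in $\A$. Let $Z$ consist of $a$ and the images of the terms, with their labels. Add a fresh thread for each non-empty walk used by the match. The resulting $Z$-skeleton maps to $\A$ and satisfies the UC2RPQ, so $B(a)$ is inferred in it. Lemma~\ref{lem:skeleton} gives a witness of rank at most $2n(k+1)$. As $\T$ names no individual, renaming gives the same bound for every fact $B(b)$. \qed
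\end{proof}

Thinness is strictly more general than the stratification of~\cite{carral}. The TBox $\{\exists p.A\isa B,\ \exists p.C\isa C,\ A\isa C,\ B\sqcap C\isa A\}$ is not stratified, because a cycle passes through both a role and a conjunction. Nevertheless, $A$ is defined by $\exists p^*.(A\sqcup(B\sqcap\exists p^*.C))$.

\paragraph{Shapes.}
Unlike atomic queries, shapes can follow the edges that existential restrictions create. Two kinds of axiom are discussed in~\cite{source} as steps towards full OWL~EL. For $A\isa\exists p.c$, materialisation adds an edge $p(a,c)$ for each $A(a)$. For $A\isa\exists p.\top$, we use the semantics of~\cite{ahmetaj}. On data without $p$-edges, it gives each node labelled $A$ its own fresh, unlabelled $p$-successor.

\begin{proposition}\label{prop:exist}
Under each of the TBoxes $\{A\isa\exists p.c\}$ and $\{A\isa\exists p.\top\}$, some shapes graph has no non-recursive rewriting.
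\end{proposition}

\begin{proof}
For the first TBox, take $s\gets\exists p.B$ with the target $s(A)$. A rewriting must accept $\{\top(a),\top(c)\}$ and $\{A(a),B(c)\}$, and reject $\{A(a),\top(c)\}$. Any further individuals that it names are added as isolated nodes. In a graph without edges, whether a node causes a violation depends only on its name and labels. Each node of the third graph occurs with the same labels in one of the first two, a contradiction.

For the second, take $s\gets\neg\exists(q\cdot p\cdot p^-)^*.B$ with the target $s(M)$. On data over $q$, $A$, $B$ and $M$, the detour $p\cdot p^-$ tests for $A$. So a violation occurs iff the TBox $\T_1$ of Example~\ref{ex:thin} infers $B$ at a node labelled $M$. A rewriting would give~\eqref{eq:psi} for $\T_1$. By Lemma~\ref{lem:necessary}, $B$ would be thin under $\T_1$, contrary to Example~\ref{ex:thin}. \qed
\end{proof}

A related obstacle to rewriting path queries under existential restrictions was observed in~\cite{loehnert}. Proposition~\ref{prop:exist} concerns the logical model. It does not exclude the workaround suggested in~\cite{source} of navigating through the RDF triples that encode the ontology.

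\section{Conclusion and Outlook}

An \elim{} TBox can be compiled into every non-recursive shapes graph exactly when it is thin, and this is decidable. Positive expressions then capture all inferred concept assertions. Negation, counting and path comparisons never make a further TBox of this language rewritable.

Three questions remain open. The exact complexity of the general problem lies between \textsc{PSpace} and \textsc{2ExpTime}. Our rank bound comes from Ramsey's theorem, and we make no claim that the resulting rewritings are small. Finally, Proposition~\ref{prop:exist} shows that existential restrictions on the right-hand side can prevent rewriting, but we have not classified the TBoxes in which they are harmless.

\begin{thebibliography}{99}

\bibitem{ahmetaj} Ahmetaj, S., Ortiz, M., Oudshoorn, A., \v{S}imkus, M.: Reconciling SHACL and ontologies: semantics and validation via rewriting. In: ECAI (2023)

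\bibitem{arpasi} Arpasi, J., Bednarczyk, B.J., Ortiz, M.: A Horn extension of DL-Lite with NL data complexity. arXiv:2605.13367 (2026)

\bibitem{bp} Berman, F., Paterson, M.: Propositional dynamic logic is weaker without tests. Theor. Comput. Sci. 16 (1981)

\bibitem{blw} Bienvenu, M., Lutz, C., Wolter, F.: First-order rewritability of atomic queries in Horn description logics. In: IJCAI (2013)

\bibitem{bogaerts} Bogaerts, B., Jakubowski, M., Van den Bussche, J.: Expressiveness of SHACL features and extensions for full equality and disjointness tests. Log. Methods Comput. Sci. 20(1) (2024)

\bibitem{carral} Carral, D., Gruson, C., Mani\`ere, Q.: A general sufficient condition for rewriting Horn-$\mathcal{ALCHI}$ atomic queries into GQL. arXiv:2608.04945 (2026)

\bibitem{corman} Corman, J., Reutter, J.L., Savkovi\'c, O.: Semantics and validation of recursive SHACL. In: ISWC (2018)

\bibitem{cgkv} Cosmadakis, S.S., Gaifman, H., Kanellakis, P.C., Vardi, M.Y.: Decidable optimization problems for database logic programs. In: STOC (1988)

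\bibitem{sroiq} Horrocks, I., Kutz, O., Sattler, U.: The even more irresistible $\mathcal{SROIQ}$. In: KR (2006)

\bibitem{loehnert} L\"ohnert, B., Augsten, N., Okulmus, C., Ortiz, M.: Towards practicable algorithms for rewriting graph queries beyond DL-Lite. arXiv:2405.18181 (2024)

\bibitem{ls} Lutz, C., Sabellek, L.: A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic $\mathcal{EL}$. Artif. Intell. 308 (2022)

\bibitem{ms} Meyer, A.R., Stockmeyer, L.J.: The equivalence problem for regular expressions with squaring requires exponential space. In: SWAT (1972)

\bibitem{source} Oudshoorn, A., Gorczyca, P., Arndt, D.: Rewrite once, validate anywhere: producing OWL-aware SHACL constraints (extended version). arXiv:2608.14104 (2026)

\bibitem{core} Oudshoorn, A., Ortiz, M., \v{S}imkus, M.: Reasoning with the core chase: the case of SHACL validation over $\mathcal{ELHI}$ knowledge bases. In: Description Logics (2024)

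\bibitem{rossman} Rossman, B.: Homomorphism preservation theorems. J. ACM 55(3) (2008)

\bibitem{savkovic} Savkovi\'c, O., Kharlamov, E., Lamparter, S.: Validation of SHACL constraints over KGs with OWL 2 QL ontologies via rewriting. In: ESWC (2019)

\bibitem{vardi} Vardi, M.Y.: Reasoning about the past with two-way automata. In: ICALP (1998)

\bibitem{ws} Weber, A., Seidl, H.: On the degree of ambiguity of finite automata. Theor. Comput. Sci. 88(2) (1991)

\end{thebibliography}
\end{document}
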